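# Entanglement in Latent Data Assimilation: When Averaged Fisher Matrices Certify a Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors for latent data assimilation are often compared through observation Fisher matrices averaged over latent states. With a nonlinear decoder, one such matrix limits how well a filter can do but cannot show that it learns anything. We ask whether several can. The averaged matrices of all linear combinations of a sensor's channels make up one biquadratic form. For stationary linear–Gaussian latent dynamics, this form guarantees positive information, uniformly over the decoders that produce it, exactly when it is entangled, meaning that it is not a sum of squared products of linear forms. The proof uses a sharp reverse Poincaré inequality that involves no second derivatives. Linearly independent channels scored separately never give such a guarantee, whereas three dependent channels can force the observation map to be affine. Reducing latent mean-squared error takes more. With $k\ge2$ channels and $k$ latent variables, a ratio $\theta\le k+2$ computed from the form guarantees information above $3$ and a reduction in latent error above $(k+6+\sqrt{k^2+4k+20})/4$. Both thresholds are sharp. For isotropic process noise, we find the exact fraction of the Riccati error reduction that is guaranteed at each $\theta\ge3$.

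## 1 Introduction

A latent filter estimates a few coordinates and recovers the physical state through a learned decoder. A candidate sensor can be scored in advance by averaging its observation Fisher matrix over latent states. Such averages are used to reduce inverse problems [4] and to place sensors [3]. Qu and Gentine [14] observed that all the averaged matrices of a decoder are values of one linear map $\pi_\mu$ on sensor Gramians. They studied its kernel and exhibited sensors with equal values but different extended Kalman filter errors. The scores in their impossibility theorem evaluate this map once per sensor. What do several values of $\pi_\mu$, taken together, guarantee?

The standard inequalities point one way. The Poincaré inequality bounds the variance of the observed signal from above, and the posterior Cramér–Rao inequality bounds filtering error from below [18]. Known guarantees of good performance use further input, such as the mean Jacobian [3], second derivatives [8], or a global inverse bound [20]. There is an evident obstacle to doing without it. A rapid ripple of small amplitude has large averaged sensitivity and is invisible in noise.

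We show that ripples can imitate only some collections of averaged matrices. A plane ripple moves the observation in one direction and varies along one latent direction. Its contribution to $\pi_\mu$ is therefore a product. Sums of products are called separable in quantum information, and everything else is called entangled [21]. The association between oscillating gradients and such sums is classical [9, 16, 19]. We prove a quantitative version for the Gaussian law with the optimal constant (Theorem 3.1), and deduce that averaged Fisher matrices guarantee information if and only if they are entangled (Theorem 3.3). A library of scalar channels can reveal this only when its channels are linearly dependent (Theorem 3.5). The coordinate libraries of [14] never can.

An informative sensor may still leave the latent mean unchanged. We characterize the linear tests on averaged matrices that exclude this (Proposition 4.1). For the square observation budget used in the benchmarks of [14], we then find sharp thresholds for information and for latent error (Theorem 4.2). The same method gives an upper bound on the optimal error covariance that meets the posterior Cramér–Rao bound for linear sensors of full column rank (Theorem 4.3).

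## 2 Setup

We take the latent model of [14] to be exact. The process $z_{t+1}=Mz_t+w_t$, with independent $w_t\sim\mathcal N(0,Q)$ and $Q\succ0$, is stationary on $\mathbb Z$. We choose latent coordinates in which its law is $\mu=\mathcal N(0,I_k)$, and measure latent error in those coordinates. Then $MM^\top+Q=I_k$. Let $\rho_-\le\rho_+<1$ be the extreme singular values of $M$.

The physical state is $x_t=D(z_t)\in\mathbb R^d$. For a sensor $H\in\mathbb R^{p\times d}$ with noise covariance $R\succ0$, put $L=R^{-1/2}H$ and $f=LD$. The whitened observations are
$$y_t=f(z_t)+\eta_t,$$
where the $\eta_t\sim\mathcal N(0,I_p)$ are independent of each other and of the states. All maps belong to the Gaussian Sobolev space $\mathbb H$, so that $f$ and its weak Jacobian $J_f$ are square-integrable under $\mu$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Set
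$$\bar F_f=\mathbb E[J_f^\top J_f],\qquad N(f)=\operatorname{tr}\bar F_f,\qquad V(f)=\operatorname{tr}\operatorname{Cov}(f).$$

The optimal filter $\hat z_0=\mathbb E[z_0\mid y_{\le0}]$ has error covariance $\Sigma_f$. We measure its performance by the mutual information and by the reduction in latent mean-squared error,
$$\mathcal I(f)=I(z_0;y_{\le0}),\qquad G(f)=k-\operatorname{tr}\Sigma_f=\mathbb E|\hat z_0|^2.$$
A linear sensor with Fisher matrix $F$ has posterior covariance $P^\star(F)$, the solution of
$$P^{-1}=(Q+MPM^\top)^{-1}+F,\tag{1}$$
and error reduction $G^\star(F)=k-\operatorname{tr}P^\star(F)$. The classical bounds (App. B.1) are
$$V(f)\le N(f),\qquad \Sigma_f\succeq P^\star(\bar F_f).\tag{2}$$

The map of [14] is $\pi_\mu(B)=\mathbb E[J_D^\top BJ_D]$, and $\bar F_f=\pi_\mu(L^\top L)$. We also evaluate it on linear combinations of the observed channels.

**Definition 2.1 (Fisher form).** For $a\in\mathbb R^p$ and $v\in\mathbb R^k$, let
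$$q_f(a,v)=\mathbb E\,(a^\top J_fv)^2=v^\top\pi_\mu(L^\top aa^\top L)\,v.$$

By polarization, $q_f$ is determined by the averaged matrices of the $p(p+1)/2$ scalar sensors $f_i$ and $f_i+f_j$, $i<j$. These sensors need only be scored, not deployed.

**Definition 2.2 (Separable and entangled forms).** A *product form* is $(a\cdot b)^2(v\cdot\xi)^2$ for fixed $b\in\mathbb R^p$ and $\xi\in\mathbb R^k$. A biquadratic form is *separable* if it is a finite sum of product forms. A Fisher form that is not separable is *entangled*.

The separable forms make up a convex cone $\mathrm{Sep}$. It is closed, because the product forms with $|b|=|\xi|=1$ are a compact set whose convex hull avoids zero. Hence convergent integrals of product forms are separable.

## 3 Information and entanglement

For $C\in\mathrm{Sym}(p)$, write $C\otimes I$ for the form $(a^\top Ca)|v|^2$. The first result says that a map with small variance has a nearly separable Fisher form, however large its derivatives are.

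**Theorem 3.1 (Reverse Poincaré inequality).** *Every $f\in\mathbb H$ satisfies*
$$q_f+\tfrac12\operatorname{Cov}(f)\otimes I\in\mathrm{Sep}.\tag{3}$$
*For $p,k\ge2$, the constant $\frac12$ cannot be lowered.*

*Proof.* First let $f$ be smooth with compact support. Let $\gamma$ be the density of $\mu$, and put $u=f\sqrt\gamma$ and $\phi=a\cdot f$. Then
$$a\cdot\partial_vu=\sqrt\gamma\,\big(\partial_v\phi-\tfrac12(v\cdot z)\phi\big).$$
Square and integrate. The cross term is evaluated by $\mathbb E[(v\cdot z)\,\partial_v(\phi^2)]=\mathbb E[((v\cdot z)^2-|v|^2)\phi^2]$. With $\hat u$ the unitary Fourier transform, Plancherel's theorem gives
$$q_f(a,v)+\tfrac12|v|^2\,\mathbb E(a\cdot f)^2=\int|a\cdot\hat u(\xi)|^2(v\cdot\xi)^2\,d\xi+\tfrac14\mathbb E\big[(a\cdot f)^2(v\cdot z)^2\big].$$
Splitting $\hat u$ into real and imaginary parts shows that the right side is an integral of product forms. By density and the closedness of $\mathrm{Sep}$, the left side is separable for every $f\in\mathbb H$. Apply this to $f-\mathbb Ef$. Optimality follows from the equality case of (5) below. □

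Define
$$\mathcal E(q)=\min\{\operatorname{tr}C:\ C\succeq0,\ q+\tfrac12C\otimes I\in\mathrm{Sep}\}.$$
For a Fisher form the minimum is attained, and it vanishes exactly when the form is separable. Theorem 3.1 gives $V(f)\ge\mathcal E(q_f)$.

Which observation maps remain possible once the Fisher form is known? Maps that are close in $L^2(\mu)$ generate nearly the same data over any fixed horizon, so the natural object is a closure.

**Proposition 3.2 (Maps consistent with a form).** *For every biquadratic form $q$, the $L^2(\mu)$-closure of $\{g\in\mathbb H:q_g=q\}$ is $\{f\in\mathbb H:q-q_f\in\mathrm{Sep}\}$.*

The zero map lies in this closure exactly when $q$ is separable. The next theorem gives the consequence for filtering.

**Theorem 3.3 (Certification dichotomy).**

(a) *Suppose $q_f$ is entangled, and write $\mathcal E=\mathcal E(q_f)>0$. Every $g$ with $q_g=q_f$ satisfies*
$$V(g)\ge\mathcal E,\qquad \mathcal I(g)\ge\frac{\mathcal E}{\mathcal E+4}\,e^{-2N(f)/\mathcal E}.\tag{4}$$
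*For every decoder and sensor with $LD=g$, the posterior mean of $x_0$ improves on the prior mean by at least $\|L\|^{-2}\mathcal E^2/(p+\mathcal E)$ in physical mean-squared error.*

(b) *Suppose $q_f$ is separable. There are smooth, uniformly Lipschitz maps $g_n$ with $q_{g_n}=q_f$ such that $g_n\to0$ uniformly, $\mathcal I(g_n)\to0$, and $G(g_n)\to0$.*

Appendix B.3 proves both results. The maps in (b) arise from well-conditioned representations. The decoders $D_n(z)=(g_n(z),z)$ are uniformly bi-Lipschitz and have an exact linear encoder. Observing their first $p$ coordinates reduces physical error by at most $V(g_n)+G(g_n)\to0$. Under a Lipschitz bound, the dichotomy for a single observation extends to every latent law with a density (Proposition B.3).

Every Fisher form is separable when $p=1$ or $k=1$, which includes the scalar example of [14, Proposition 3.3]. In higher dimensions, a real version of the partial-transpose test [13] detects entanglement. Let $\mathbb F\in\mathrm{Sym}(pk)$ have the $k\times k$ blocks
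$$F_{ij}=\tfrac12\mathbb E[\nabla f_i\nabla f_j^\top+\nabla f_j\nabla f_i^\top].$$

**Corollary 3.4 (Eigenvalue test).** *We have $\mathcal E(q_f)\ge-2\lambda_{\min}(\mathbb F)$. If $\min(p,k)=2$, then $q_f$ is entangled if and only if $\mathbb F$ has a negative eigenvalue.*

*Proof.* Every biquadratic form is uniquely $\sum_{i,j}a_ia_j\,v^\top F_{ij}v$ with $F_{ij}=F_{ji}=F_{ij}^\top$. The linear map $q\mapsto\mathbb F$ sends product forms to $bb^\top\otimes\xi\xi^\top\succeq0$. Thus every $C$ admissible for $\mathcal E(q_f)$ satisfies $\mathbb F+\frac12C\otimes I_k\succeq0$, which gives the bound.

If $q_f$ is entangled, some linear functional $\ell$ is nonnegative on $\mathrm{Sep}$ and negative at $q_f$. Its value on product forms is a nonnegative biquadratic form in $(b,\xi)$. When $\min(p,k)=2$, every such form is a sum of squares $\sum_m(x_m\cdot(b\otimes\xi))^2$ [1, 17]. Product forms span all biquadratic forms, so $\sum_mx_m^\top\mathbb Fx_m=\ell(q_f)<0$. □

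For example, let $F_1,F_2,F_+$ be the averaged matrices of $f_1$, $f_2$, and $f_1+f_2$. Testing $\mathbb F+\frac12\operatorname{Cov}(f)\otimes I_k$ on the block vector $(e_2,-e_1,0,\dots,0)$ gives
$$\operatorname{Var}f_1+\operatorname{Var}f_2\ \ge\ 2\big[(F_+-F_1-F_2)_{12}-(F_1)_{22}-(F_2)_{11}\big].\tag{5}$$
Both sides equal $2$ when $(f_1,f_2)=(z_1,z_2)$. A smaller constant in (3) would increase the right side, so $\frac12$ is optimal.

The third channel in (5) is a sum of the other two. Is such redundancy needed? Consider a library of channels $h_1,\dots,h_n\in\mathbb R^d$, with scores $F_i(D)=\pi_\mu(h_ih_i^\top)$. These determine the averaged matrix of every subset of channels under independent noise.

**Theorem 3.5 (Libraries that can certify).** *Let $k\ge2$, and let the $h_i$ be nonzero and pairwise nonparallel.*

(a) *Suppose the $h_i$ are linearly independent. For every decoder $D$, there are decoders with the same $F_1,\dots,F_n$ for which observing all $n$ channels gives arbitrarily little information.*

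(b) *Suppose $h_1,\dots,h_m$ is a minimal dependent subset. For almost every linear decoder $D$, the matrices $F_1(D),\dots,F_m(D)$ are nonzero and have the following property. If a decoder $D'$ has the same $m$ matrices, then for $i\le m$ the function $h_i\cdot D'$ is a polynomial of degree at most $m-2$, and*
$$\operatorname{Var}(h_i\cdot D')\ge\frac{\operatorname{tr}F_i(D)}{m-2}.$$

The proof is in App. B.4. Lemma B.2 converts the variance bound into an information bound. When $m=3$, three averaged matrices force the channels to be affine.

## 4 From information to latent filtering error

If $f$ is even, changing the sign of the whole latent trajectory preserves both its law and the observations. Then $\hat z_0=0$ and $G(f)=0$, even when $\mathcal I(f)$ is large. Which tests on the Fisher form exclude this?

**Proposition 4.1 (Linear certificates for latent error).** *Let $\ell$ be a linear functional on biquadratic forms. The implication $\ell(q_f)>0\Rightarrow G(f)>0$ holds for all $f\in\mathbb H$ if and only if $\ell(q_g)\le0$ for every homogeneous quadratic map $g$.*

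Appendix C.1 gives the proof. The condition is an eigenvalue problem of size $pk(k+1)/2$. By Theorem 3.3, the corresponding condition for information is that $\ell\le0$ on product forms. That asks for the sign of an arbitrary biquadratic form, which is NP-hard to decide [11]. Tests for the stronger conclusion are thus the easier ones to validate.

Now let $p=k\ge2$ and $N(f)>0$. For an independent $\zeta\sim\mathcal N(0,I_k)$, define
$$S(f)=\mathbb E\,q_f(\zeta,\zeta)=\mathbb E\big[(\operatorname{tr}J_f)^2+|J_f|^2+\operatorname{tr}(J_f^2)\big],\qquad\theta(f)=\frac{S(f)}{N(f)}.$$
We call $\theta$ the *coherence*. It compares the sensitivity of a random channel along the matching latent direction with its sensitivity along an independent direction. It lies in $[0,k+2]$ and equals $k+2$ for $f(z)=z$. One may first rotate the observations to maximize it, since this changes none of $\bar F_f$, $V(f)$, and $G(f)$. Put
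$$\theta_k=\frac{k+6+\sqrt{k^2+4k+20}}4,\qquad\Lambda(\theta)=\frac{(\theta-\theta_k)_+}{k+2-\theta_k},\qquad c_M=\Big(\frac{1-\rho_+^2}{1-\rho_+\rho_-}\Big)^2.$$
We have $3<\theta_k<k+2$.

**Theorem 4.2 (Two sharp thresholds).** *Let $p=k\ge2$ and $\theta=\theta(f)$.*

(a) *The variance satisfies*
$$V(f)\ge\mathcal E(q_f)\ge\frac{\theta-3}{k-1}\,N(f).\tag{6}$$
*Equality holds throughout for some map at every $\theta\in(3,k+2]$. A separable Fisher form exists with $\theta=3$.*

(b) *The reduction in latent error satisfies*
$$c_M\,\Lambda(\theta)\,G^\star(\bar F_f)\ \le\ G(f)\ \le\ G^\star(\bar F_f).\tag{7}$$
*For every $M$ and every $t\in[3,\theta_k]$, some map has $\theta(f)=t$ and $G(f)=0$.*

(c) *If $Q$ is a multiple of the identity, then $c_M=1$ and*
$$\inf_{\theta(f)=t}\ \frac{G(f)}{G^\star(\bar F_f)}=\Lambda(t)\qquad\text{for every }t\in[3,k+2].$$

The proof is in App. C.2–C.4. Part (c) covers independent states and uniformly damped rotations. For $k=2$, the thresholds are $3$ and $2+\sqrt2$, and the maximum coherence is $4$. As $k$ grows, the first threshold stays fixed, while $\theta_k=k/2+2+o(1)$.

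The final result handles anisotropic sensors and bounds the whole error covariance. Let $p\ge k\ge2$, and choose any $U\in\mathbb R^{p\times k}$ of rank $k$, with pseudoinverse $U^+$. Define
$$\varepsilon_U(f)=\|U\|^2\,\frac{(k+2)N(U^+f)-S(U^+f)}{k+2-\theta_k}+N\big((I-UU^+)f\big).$$
Since $q_{Wf}(a,v)=q_f(W^\top a,v)$, this is a linear functional of $q_f$. It vanishes for $f(z)=Uz$.

**Theorem 4.3 (Two-sided Riccati bound).** *If $\varepsilon=\varepsilon_U(f)<\lambda_{\min}(\bar F_f)$, then*
$$P^\star(\bar F_f)\ \preceq\ \Sigma_f\ \preceq\ \frac{1+\|Q^{-1}\|\,\varepsilon}{1-\varepsilon/\lambda_{\min}(\bar F_f)}\,P^\star(\bar F_f).\tag{8}$$

Appendix C.5 gives the proof. Both ends of (8) depend only on the dynamics and on averaged Fisher matrices. When the resulting intervals for $\operatorname{tr}\Sigma_f$ are disjoint for two sensors, their ranking is the same for every decoder with those matrices.

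## 5 Examples

### 5.1 Decoders with one hidden layer

Suppose two linear combinations of the observed channels are $\sigma_1(\xi_1\cdot z)$ and $\sigma_2(\xi_2\cdot z)$, with $\xi_1,\xi_2$ linearly independent and $\kappa=\mathbb E[\sigma_1'(\xi_1\cdot z)\sigma_2'(\xi_2\cdot z)]\ne0$. For $x=(x_1,x_2)$ with $x_i\perp\xi_i$, the block matrix of this pair satisfies
$$x^\top\mathbb Fx=\kappa\,(x_1\cdot\xi_2)(x_2\cdot\xi_1).$$
A suitable $x$ makes this negative. Combining channels preserves separability, so the original Fisher form is entangled.

This covers every linear observation map of rank at least two. It also covers every network $f(z)=\sum_jb_j\tanh(\xi_j\cdot z+c_j)$ with linearly independent output weights $b_j$ and two linearly independent input weights.

### 5.2 Four maps in the plane

Table 1 gives exact values for $p=k=2$. The first and last maps have the same Fisher matrix for each coordinate channel at almost every state. Scoring the sum of the channels separates them. The third map lies between the two thresholds. Its mean Jacobian vanishes, yet averaged matrices certify two thirds of its variance.

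**Table 1:** Coherence, variance bounds, and the fraction $\Lambda$ in (7). The column $|\mathbb EJ_f|^2$ is the Cramér–Rao variance bound used in [3].

| $f(z)$ | $N$ | $\theta$ | $\lvert\mathbb EJ_f\rvert^2$ | Bound (6) | $V$ | $\Lambda(\theta)$ |
|---|---|---|---|---|---|---|
| $(z_1,z_2)$ | 2 | 4 | 2 | 2 | 2 | 1 |
| $((z_1)_+,(z_2)_+)$ | 1 | 7/2 | 1/2 | 1/2 | $1-1/\pi$ | $(2-\sqrt2)/4$ |
| $(z_1^2,z_1z_2)$ | 6 | 10/3 | 0 | 2 | 3 | 0 |
| $(\lvert z_1\rvert,\lvert z_2\rvert)$ | 2 | 3 | 0 | 0 | $2-4/\pi$ | 0 |

The two kinds of bound can be added. With $A=\mathbb EJ_f$, applying Theorem 3.1 to $f-Az$ gives
$$V(f)\ge|A|^2+\mathcal E(q_f-q_{Az}).$$
This strictly improves the Cramér–Rao bound whenever the nonlinear part of $f$ is entangled.

## 6 Discussion

Averaging discards the states at which a sensor is sensitive. It retains some consequences of the fact that the sensitivities are derivatives of one map. Those consequences involve at least two channels and two latent directions, so they are absent from scalar examples and from coordinate libraries. Entanglement describes exactly when they suffice to guarantee information.

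The required matrices can be formed from the same decoder Jacobians that are used to estimate $\bar F_f$. They also suggest a training objective. Rewarding large averaged sensitivity can be satisfied by ripples, whereas coherence above $\theta_k$ cannot. Whether such an objective improves learned representations is an empirical question that we leave open.

## References

[1] A. P. Calderón. A note on biquadratic forms. *Linear Algebra and its Applications*, 7:175–177, 1973.

[2] K. Carrapatoso, J. Dolbeault, F. Hérau, S. Mischler, and C. Mouhot. Weighted Korn and Poincaré-Korn inequalities in the Euclidean space and associated operators. arXiv:2012.06347, 2020.

[3] Q. Chen, É. Arnaud, R. Baptista, and O. Zahm. Coupled input-output dimension reduction: Application to goal-oriented Bayesian experimental design and global sensitivity analysis. *SIAM Journal on Scientific Computing*, 47(5):A2403–A2430, 2025.

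[4] T. Cui and O. Zahm. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems*, 37(4):045009, 2021.

[5] A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri. Complete family of separability criteria. *Physical Review A*, 69:022308, 2004.

[6] M. Fujisaki, G. Kallianpur, and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka Journal of Mathematics*, 9:19–40, 1972.

[7] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083, 1975.

[8] C. Houdré and A. Kagan. Variance inequalities for functions of Gaussian variables. *Journal of Theoretical Probability*, 8:23–30, 1995.

[9] B. Jakubczyk and G. Pietrzkowski. Integral representations of separable states. arXiv:0802.0291, 2008.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] C. Ling, J. Nie, L. Qi, and Y. Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. *SIAM Journal on Optimization*, 20(3):1286–1310, 2009.

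[12] M. Navascués, M. Owari, and M. B. Plenio. The power of symmetric extensions for entanglement detection. arXiv:0906.2731, 2009.

[13] A. Peres. Separability criterion for density matrices. *Physical Review Letters*, 77:1413–1415, 1996.

[14] Y. Qu and P. Gentine. Structural blindness in latent data assimilation: When representation geometry misleads sensor design. In *Advances in Neural Information Processing Systems*, 2026.

[15] M. Soltanalian. Beyond Fisher information: The geometry of computational recoverability. arXiv:2612.02099, 2026.

[16] L. Tartar. Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, pages 136–212. Pitman, 1979.

[17] F. J. Terpstra. Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung. *Mathematische Annalen*, 116:166–180, 1939.

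[18] P. Tichavský, C. H. Muravchik, and A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Transactions on Signal Processing*, 46(5):1386–1396, 1998.

[19] L. Van Hove. Sur l'extension de la condition de Legendre du calcul des variations aux intégrales multiples à plusieurs fonctions inconnues. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 50:18–23, 1947.

[20] C. Wen, J. Lu, Q. Jiang, and C. K. Chui. Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018, 2026.

[21] R. F. Werner. Quantum states with Einstein–Podolsky–Rosen correlations admitting a hidden-variable model. *Physical Review A*, 40:4277–4281, 1989.

# Appendix

## A Related work and limitations

### A.1 Extended related work

**What Fisher information determines.** Qu and Gentine [14] fix the decoder and vary the sensor while preserving one averaged matrix. We fix a collection of averaged matrices and vary the decoder. Soltanalian [15] shows that even equal unaveraged Fisher fields can give different outcomes for gradient-based recovery. Chen et al. [3] use averaged Jacobian Gramians to bound the information lost by discarding channels, relative to observing everything. The bound (4) is absolute.

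**Gradients and separability.** Van Hove's Fourier argument [19] and compensated compactness [16] show that oscillating gradients contribute mixtures of rank-one tensors. Jakubczyk and Pietrzkowski [9] made the link with quantum separability explicit. For Lebesgue measure on complex space or a torus, they proved that integrated squared conjugate derivatives are separable and realize every interior separable form. Propositions 3.2 and B.3 adapt these ideas to probability weights, with exact realization on the boundary of the cone as well. In that unweighted setting entangled forms cannot occur. Under the Gaussian law they do, and Theorem 3.1 bounds the variance they require.

**Symmetric extensions.** A Hermite component of degree $n$ gives a symmetric extension of order $n$ in the sense of [5]. Navascués, Owari, and Plenio [12, Theorem 2] bound the local noise that makes such a state separable, and $\mathcal E$ is modeled on their measure. Applying their theorem degree by degree would give (3) with constant $1$. The equality cases in (5) and (6) require the constant $\frac12$.

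**Korn inequalities.** Carrapatoso et al. [2] obtain sharp Gaussian Korn inequalities with quadratic extremizers, and also use the standard substitution $f\mapsto f\sqrt\gamma$. Lemma C.2 belongs to that family. It controls the distance to a multiple of the identity using only quantities determined by $q_f$.

### A.2 Limitations

The results concern the optimal filter in a correctly specified model. The error guarantees are obtained with linear filters, and we make no claim about the extended Kalman filter. The maps in Theorem 3.3(b) have no common bound on their second derivatives.

For latent error, we characterize the linear certificates and solve the problem for the coherence. We do not characterize all individual forms compatible with $G=0$. The factor $c_M$ for anisotropic $Q$ and the constants in the information and physical-error bounds and in (8) are not claimed to be optimal. We have not tested trained decoders.

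## B Proofs for the certification dichotomy

### B.1 Gaussian facts

We use the following standard facts [7, 10]. Smooth compactly supported maps are dense in $\mathbb H$. Let $f=\sum_nf^{(n)}$ be the Hermite expansion. Differentiation lowers the degree by one, and
$$q_f=\sum_{n\ge1}q_{f^{(n)}},\qquad N(f)=\sum_{n\ge1}n\,\mathbb E|f^{(n)}|^2,\qquad V(f)=\sum_{n\ge1}\mathbb E|f^{(n)}|^2.\tag{9}$$
The linear component is $Az$, with $A=\mathbb EJ_f=\mathbb E[fz^\top]$. If the expansions of $\phi$ and $\psi$ start at degree $n\ge1$, Mehler's formula gives
$$|\mathbb E[\phi(z_s)\cdot\psi(z_t)]|\le\rho_+^{\,n|s-t|}\,(\mathbb E|\phi|^2\,\mathbb E|\psi|^2)^{1/2}.\tag{10}$$
In every dimension, the logarithmic Sobolev inequality states that $\mathbb E[u^2\log(u^2/\mathbb Eu^2)]\le2\,\mathbb E|\nabla u|^2$.

The first bound in (2) follows from (9). The second is the bound of [18], and we check that it holds on $\mathbb H$. Stack $n$ consecutive states into $\mathbf z$, with covariance $C$ and observations $\mathbf y$. Put
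$$\sigma=-C^{-1}\mathbf z+\big(J_f(z_t)^\top\eta_t\big)_t.$$
Gaussian integration by parts in the states and in the noises gives $\mathbb E[b(\mathbf y)\sigma]=0$ for $b\in C_c^\infty$. Hence $\mathbb E[\sigma\mid\mathbf y]=0$. Also $\mathbb E[\mathbf z\sigma^\top]=-I$ and $\mathbb E[\sigma\sigma^\top]=C^{-1}+I_n\otimes\bar F_f$. By Cauchy–Schwarz, the error covariance of $\mathbb E[\mathbf z\mid\mathbf y]$ is at least $(C^{-1}+I_n\otimes\bar F_f)^{-1}$. This is the posterior covariance for a linear sensor with Fisher matrix $\bar F_f$. Take the last diagonal block and let $n\to\infty$.

### B.2 Ripples and information bounds

**Lemma B.1 (Exact ripples).** *Let Fisher forms be computed under any probability law with a density. Let $J_f$ be square-integrable and $s\in\mathrm{Sep}$. For large $\omega$, there are smooth maps $u_\omega$ with*
$$q_{f+u_\omega}=q_f+s,\qquad\sup|u_\omega|=O(1/\omega),\qquad\sup|J_{u_\omega}|=O(1).$$

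*Proof.* Write $s=\sum_{j=1}^m(a\cdot b_j)^2(v\cdot\xi_j)^2$ with $\xi_j\ne0$, and put $n=pk+m$. Successively choose
$$\varphi_j(z)=\sum_{l=1}^nc_{jl}\cos(l\omega\,\xi_j\cdot z)$$
so that $\mathbb E[\varphi_jJ_f]=0$ and $\mathbb E[\varphi_j\varphi_i]=0$ for $i<j$. There are fewer than $n$ homogeneous constraints, so a nonzero coefficient vector $c_j$ exists.

By the Riemann–Lebesgue lemma, the Gram matrix of the $n$ cosines tends to $\frac12I_n$. For large $\omega$, we can therefore normalize $\mathbb E\varphi_j^2=1$ with $|c_j|\le2$. Set
$$u_\omega(z)=\sum_{j,l}b_j\,c_{jl}\,\frac{\sin(l\omega\,\xi_j\cdot z)}{l\omega}.$$
Its Jacobian is $\sum_j\varphi_jb_j\xi_j^\top$. The constraints remove all cross terms from $q_{f+u_\omega}$, and the two bounds follow from $|c_j|\le2$. □

**Lemma B.2 (Variance and information).** *Write $V=V(f)>0$ and $N=N(f)$. For every integer $n\ge1$,*
$$\frac V{V+4}\,e^{-2N/V}\ \le\ \mathcal I(f)\ \le\ \frac{nV}2-\frac k2\log(1-\rho_+^{2n}).$$
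*In particular, $\mathcal I(f)\to0$ as $V(f)\to0$. Moreover, $G(f)\le2\,\mathcal I(f)$.*

*Proof.* Let $z,z'$ be independent with law $\mu$, and put $u=|f(z)-f(z')|$. Jensen's inequality and Cauchy–Schwarz give the usual cutoff-rate bound,
$$\begin{aligned}I(z_0;y_0)&\ge-2\log\int\sqrt{p(y)}\;\mathbb E_z\sqrt{p(y\mid z)}\,dy\\&\ge-\log\int\Big(\mathbb E_z\sqrt{p(y\mid z)}\Big)^2dy=-\log\mathbb Ee^{-u^2/8}\ \ge\ \mathbb E\frac{u^2}{8+u^2}.\end{aligned}\tag{11}$$
We have $\mathbb Eu^2=2V$ and $\mathbb E|\nabla u|^2\le2N$. Let $\tilde{\mathbb E}$ denote expectation with weight $u^2/(2V)$. The logarithmic Sobolev inequality and Jensen's inequality give, respectively,
$$\tilde{\mathbb E}\log u^2\le\log(2V)+2N/V,\qquad\tilde{\mathbb E}\log(1+8/u^2)\le\log(1+4/V).$$
Adding these bounds, we obtain
$$\mathbb E\frac{u^2}{8+u^2}=2V\,\tilde{\mathbb E}\frac1{8+u^2}\ge2Ve^{-\tilde{\mathbb E}\log(8+u^2)}\ge\frac V{V+4}\,e^{-2N/V}.$$

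For the upper bound, the Markov property gives
$$\mathcal I(f)\le I(z_0;z_{-n},y_{-n+1:0})\le I(z_0;z_{-n})+I(z_{-n:0};y_{-n+1:0}).$$
The first term is $-\frac12\log\det(I-M^n(M^n)^\top)\le-\frac k2\log(1-\rho_+^{2n})$. The second is at most the expected divergence of the conditional observation law from $\mathcal N(\mathbb Ef,I_p)^{\otimes n}$, which is $nV/2$.

Finally, a law with mean $m$ has divergence at least $|m|^2/2$ from $\mu$. Applying this to the posterior of $z_0$ gives $G(f)\le2\,\mathcal I(f)$. □

### B.3 Proofs of Proposition 3.2 and Theorem 3.3

If $q-q_f$ is separable, Lemma B.1 places $f$ in the closure. Conversely, let $g_n\to f$ in $L^2(\mu)$ with $q_{g_n}=q$. The sequence is bounded in $\mathbb H$, so $f\in\mathbb H$ and $J_{g_n}\to J_f$ weakly. Expanding the square gives $q_{g_n-f}\to q-q_f$. Since $\operatorname{Cov}(g_n-f)\to0$, Theorem 3.1 shows that this limit is separable. This proves Proposition 3.2.

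For Theorem 3.3(a), we have $N(g)=N(f)$ and $V(g)\ge\mathcal E$. The lower bound in Lemma B.2 is increasing in $V$, which gives (4). Subtract the means from $x_0$, $g$, and $y_0$. The reduction in physical error is
$$\mathbb E\big|\mathbb E[x_0\mid y_{\le0}]\big|^2\ge\frac{\mathbb E|\mathbb E[g(z_0)\mid y_0]|^2}{\|L\|^2}\ge\frac{(\mathbb E[g(z_0)\cdot y_0])^2}{\|L\|^2\,\mathbb E|y_0|^2}=\frac{V(g)^2}{\|L\|^2(p+V(g))}.$$
This too is increasing in $V(g)$.

For (b), apply Lemma B.1 to the zero map with $s=q_f$, and then apply Lemma B.2. □

### B.4 Proof of Theorem 3.5

(a) The form $\sum_ia_i^2\,v^\top F_i(D)v$ is separable. Lemma B.1 realizes it by maps $u_\omega:\mathbb R^k\to\mathbb R^n$ that tend uniformly to zero. Choose $h_j^*$ with $h_i\cdot h_j^*=\delta_{ij}$, and take $D_\omega=\sum_j(u_\omega)_jh_j^*$. Then $F_i(D_\omega)=F_i(D)$, and the information tends to zero by Lemma B.2.

(b) We use the differentiation argument familiar from the Darmois–Skitovich theorem. For almost every $D(z)=Uz$, the vectors $u_i=U^\top h_i$ are pairwise linearly independent, and $F_i(D)=u_iu_i^\top$. If $g_i=h_i\cdot D'$ has this averaged matrix, then $\partial_vg_i=0$ for every $v\perp u_i$. Thus $g_i$ is a function of $u_i\cdot z$, and its Hermite component of degree $r$ has leading term $\alpha_{ir}(u_i\cdot z)^r$.

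Minimality gives a relation $\sum_{i\le m}c_ih_i=0$ with every $c_i\ne0$. Hence $\sum_ic_ig_i=0$, and
$$\sum_{i\le m}c_i\alpha_{ir}(u_i\cdot z)^r=0\qquad\text{for every }r.$$
Fix $i$ and $r\ge m-1$. For each $j\ne i$, differentiate once in a direction orthogonal to $u_j$ and not to $u_i$. Only the $i$th term survives, so $\alpha_{ir}=0$. Therefore $g_i$ has degree at most $m-2$, and (9) gives $N(g_i)\le(m-2)V(g_i)$. □

### B.5 Other latent laws

**Proposition B.3.** *Let $z$ have any density $\varrho$ on $\mathbb R^k$, compute Fisher forms under this law, and let $f$ be Lipschitz. Then $q_f$ is separable if and only if some uniformly Lipschitz maps $g_n$ satisfy $q_{g_n}=q_f$ and $I(z;g_n(z)+\eta)\to0$.*

*Proof.* If $q_f$ is separable, use Lemma B.1 and the bound $I(z;g(z)+\eta)\le\frac12\mathbb E|g|^2$.

Conversely, normalize $g_n(0)=0$. Along a subsequence, $g_n$ converges locally uniformly to a Lipschitz map $g$. Inequality (11) holds for every law, so $g$ is almost surely constant. The Jacobian of a Lipschitz map vanishes almost everywhere on a level set. Thus $u_n=g_n-g$ also has Fisher form $q_f$.

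For $\chi\in C_c^\infty$, the form $\int(a\cdot\partial_v(\chi u_n))^2dz$ is separable by Plancherel's theorem. It differs from $\int\chi^2(a\cdot\partial_vu_n)^2dz$ by $o(1)$, because $u_n\to0$ locally uniformly with bounded Jacobians. The latter form differs from $q_f$ by $O(\|\chi^2-\varrho\|_{L^1})$, uniformly in $n$. This norm can be made arbitrarily small, and $\mathrm{Sep}$ is closed. □

## C Proofs for latent filtering error

### C.1 Reduction to quadratic maps

**Lemma C.1.** *Suppose a linear functional $\ell$ is nonpositive on the Fisher forms of homogeneous quadratic maps. Then $\ell(q_r)\le0$ whenever $\mathbb EJ_r=0$.*

*Proof.* By (9), it suffices to treat $r$ of pure Hermite degree $n\ge2$. For $n=2$, $r$ is a homogeneous quadratic map minus a constant. For $n\ge3$, the function $a^\top J_rv$ has pure degree $n-1$. Applying (9) to it gives
$$(n-1)\,q_r=\sum_{j=1}^kq_{\partial_jr}.$$
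Each $\partial_jr$ has pure degree $n-1$, so induction applies. □

*Proof of Proposition 4.1.* Homogeneous quadratic maps are even and have $G=0$, so the condition is necessary. If it holds and $\ell(q_f)>0$, Lemma C.1 gives $\mathbb E[y_0z_0^\top]=\mathbb EJ_f\ne0$. Hence $\mathbb E[y_0\hat z_0^\top]\ne0$ and $G(f)>0$. □

### C.2 The two coherence inequalities

*Proof of Theorem 4.2(a).* For independent standard Gaussian vectors $\zeta,\zeta'$, let
$$\ell(q)=\mathbb Eq(\zeta,\zeta)-3\,\mathbb Eq(\zeta,\zeta').$$
Then $\ell(q_f)=(\theta-3)N(f)$. On a product form, $\ell=2(b\cdot\xi)^2-2|b|^2|\xi|^2\le0$. Also $\ell(C\otimes I)=-2(k-1)\operatorname{tr}C$. Applying $\ell$ in the definition of $\mathcal E$ proves (6).

For equality, take $f(z)=|z|^{n-1}z$ with real $n\ge1$. Its Jacobian is symmetric, with eigenvalue $n|z|^{n-1}$ once and $|z|^{n-1}$ with multiplicity $k-1$. Writing $m=\mathbb E|z|^{2n-2}$, we find
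$$N=(n^2+k-1)m,\qquad V=(2n+k-2)m,\qquad S-3N=(k-1)V.$$
The ratio $V/N$ takes every value in $(0,1]$. Finally, $f(z)=z_1e_1$ has a product Fisher form and $\theta=3$. □

**Lemma C.2 (A sharp Korn inequality).** *For $f:\mathbb R^k\to\mathbb R^k$ with $k\ge2$ and $A=\mathbb EJ_f$,*
$$\mathbb E\Big|J_f-\frac{\operatorname{tr}A}kI\Big|^2\le\frac{(k+2)N(f)-S(f)}{k+2-\theta_k}.\tag{12}$$
*Consequently $(\operatorname{tr}A)^2\ge k\,\Lambda(\theta(f))\,N(f)$. Some homogeneous quadratic map $g_*$ has $\theta(g_*)=\theta_k$.*

*Proof.* A homogeneous quadratic map has Jacobian $J_{ij}=\sum_lT_{ijl}z_l$, with $T$ symmetric in its last two indices. Let
$$T^s_{ijl}=\tfrac13(T_{ijl}+T_{jil}+T_{lij})$$
be the orthogonal projection of $T$ onto fully symmetric tensors. Put $x=|T^s|$, $y=|T-T^s|$, and $c_l=\sum_iT_{iil}$. Then $N=x^2+y^2$ and $\mathbb E(\operatorname{tr}J)^2=|c|^2$. Also
$$x^2=\langle T,T^s\rangle=\tfrac13\big(N+2\,\mathbb E\operatorname{tr}(J^2)\big).$$
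It follows that $S=|c|^2+2x^2+\frac12y^2$.

For a unit vector $b$, let $B_{ijl}=\frac12(\delta_{ij}b_l+\delta_{il}b_j)$, so that $c\cdot b=\langle T,B\rangle$. Direct calculation gives $|B|^2=(k+1)/2$ and
$$\alpha^2:=|B^s|^2=\frac{k+2}3,\qquad\beta^2:=|B-B^s|^2=\frac{k-1}6.$$
Hence $|c|\le\alpha x+\beta y$, and
$$S\le(\alpha x+\beta y)^2+2x^2+\tfrac12y^2.$$
The matrix of this quadratic form in $(x,y)$ has trace $(k+6)/2$ and determinant $(k+2)/2$. Its largest eigenvalue is $\theta_k$, so $S\le\theta_kN$. Equality holds for $T=xB^s/\alpha+y(B-B^s)/\beta$, where $(x,y)$ is a positive leading eigenvector.

Let $r=f-\mathbb Ef-Az$. Lemma C.1 gives $S(r)\le\theta_kN(r)$. Decompose $A=\frac{\operatorname{tr}A}kI+A_0+A_1$, with $A_0$ symmetric and traceless and $A_1$ skew. By (9),
$$\begin{aligned}(k+2)N(f)-S(f)&=k|A_0|^2+(k+2)|A_1|^2+(k+2)N(r)-S(r)\\&\ge(k+2-\theta_k)\big(|A_0|^2+|A_1|^2+N(r)\big).\end{aligned}$$
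This is (12). Its left side equals $N(f)-(\operatorname{tr}A)^2/k$, which gives the consequence. □

### C.3 Proof of Theorem 4.2(b)

The upper bound is (2). For the lower bound, we compare both $G^\star(\bar F_f)$ and $G(f)$ with one scalar model.

**The scalar model.** Put $\rho=\rho_+$ and $s=N(f)/k$. Consider a unit-variance autoregression with coefficient $\rho$, observed with gain $\sqrt s$ in unit noise. Its posterior variance $p_*$ solves
$$1/p_*=\psi(1/p_*)+s,\qquad\psi(j)=\frac j{(1-\rho^2)j+\rho^2}.$$
Its stationary Kalman filter weights the observation at lag $j$ in proportion to $\tau^j$, for some $\tau\in[0,\rho]$. The error reduction is the squared correlation between this weighted sum and the state:
$$1-p_*=\frac s{(1-\tau\rho)^2(s\Phi+\Psi)},\qquad\Phi=\sum_{i,j\ge0}\tau^{i+j}\rho^{|i-j|},\qquad\Psi=\sum_{j\ge0}\tau^{2j}.\tag{13}$$

**The Riccati reduction.** Let $P=P^\star(\bar F_f)\preceq I$. We have $Q+MPM^\top=I-M(I-P)M^\top$. The matrix $M(I-P)M^\top$ has the same eigenvalues as
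$$(I-P)^{1/2}M^\top M(I-P)^{1/2}\preceq\rho^2(I-P).$$
Therefore $\operatorname{tr}(Q+MPM^\top)^{-1}\le\operatorname{tr}\psi(P^{-1})$.

Put $\bar\jmath=\operatorname{tr}(P^{-1})/k$. Taking traces in (1) and using the concavity of $\psi$ gives $\bar\jmath\le\psi(\bar\jmath)+s$. Since $(\psi(j)+s)/j$ is strictly decreasing, $\bar\jmath\le1/p_*$. Thus $\operatorname{tr}P\ge k/\bar\jmath\ge kp_*$, that is,
$$G^\star(\bar F_f)\le k(1-p_*).\tag{14}$$

**The actual reduction.** Assume $\mathbb Ef=0$. Let $O=\rho_-M^{-\top}$ if $M$ is invertible, and $O=0$ otherwise. Then $\|O\|\le1$ and $M^\top O=\rho_-I$. Define
$$u=\sum_{j\ge0}\tau^jO^jy_{-j}.$$
Since $\mathbb E[z_0\mid z_{-j}]=M^jz_{-j}$ and $\mathbb E[z\cdot f(z)]=\operatorname{tr}A$, we have $\mathbb E[z_0\cdot u]=\operatorname{tr}A/(1-\tau\rho_-)$. By (10) and (2),
$$\mathbb E|u|^2\le V(f)\Phi+k\Psi\le k(s\Phi+\Psi).$$
Now $\mathbb E[z_0\cdot u]=\mathbb E[\hat z_0\cdot u]$. Cauchy–Schwarz, Lemma C.2, and (13) yield
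$$G(f)\ge\frac{(\mathbb E[z_0\cdot u])^2}{\mathbb E|u|^2}\ge\Lambda(\theta)\,k(1-p_*)\Big(\frac{1-\tau\rho}{1-\tau\rho_-}\Big)^2.$$
The last factor is nonincreasing in $\tau\in[0,\rho]$, so it is at least $c_M$. Together with (14), this proves (7).

**The threshold.** The nonzero homogeneous quadratic maps form a connected set on which $G=0$. It contains $z_1^2e_1$, with coherence $3$, and $g_*$, with coherence $\theta_k$. Every intermediate value therefore occurs. □

### C.4 Proof of Theorem 4.2(c)

Here $M^\top M=\rho^2I$, so $c_M=1$. We first show that every nonconstant polynomial map $g$ satisfies
$$\lim_{\delta\to0}\frac{G(\delta g)}{G^\star(\delta^2\bar F_g)}=\frac{|\mathbb EJ_g|^2}{N(g)}.\tag{15}$$

**The denominator.** Let $P=P^\star(\delta^2\bar F_g)$ and $P^-=Q+MPM^\top$. Then $P\preceq P^-\preceq I$ and $k-\operatorname{tr}P^-=\rho^2G^\star$. By (1),
$$(1-\rho^2)G^\star=\operatorname{tr}(P^--P)=\delta^2\operatorname{tr}(P^-\bar F_gP).$$
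Thus $G^\star=O(\delta^2)$, so $P$ and $P^-$ tend to $I$. Hence $(1-\rho^2)G^\star=\delta^2(N(g)+o(1))$.

**The numerator.** The forecast $\mathbb E[z_0\mid y_{\le-1}]$ has mean square $\rho^2G(\delta g)$. Reveal the last observation continuously through
$$Y_s=s\,g(z_0)+W_s,\qquad0\le s\le\delta^2,$$
where $W$ is an independent Brownian motion. The endpoint $y_0=Y_{\delta^2}/\delta$ is sufficient for this path. Let $\mathcal F_s$ be generated by $y_{\le-1}$ and $Y_{\le s}$.

The innovations equation [6] states that $d\,\mathbb E[z_0\mid\mathcal F_s]=\operatorname{Cov}(z_0,g(z_0)\mid\mathcal F_s)\,d\widetilde W_s$ for a Brownian motion $\widetilde W$. All moments are finite, so the Itô isometry gives
$$(1-\rho^2)\,G(\delta g)=\int_0^{\delta^2}\mathbb E\big|\operatorname{Cov}(z_0,g(z_0)\mid\mathcal F_s)\big|^2\,ds.$$

By Lemma B.2, $I(z_0;\mathcal F_s)\le\mathcal I(\delta g)\to0$. For bounded $\phi$, Pinsker's inequality then gives $\mathbb E[\phi(z_0)\mid\mathcal F_s]\to\mathbb E\phi$ in $L^4$, uniformly in $s$. Conditional expectation contracts $L^4$, so truncation extends this to polynomials. The integrand therefore converges uniformly to $|\operatorname{Cov}(z,g(z))|^2=|\mathbb EJ_g|^2$. This proves (15).

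**The extremal maps.** For $t\in[\theta_k,k+2]$, normalize $N(g_*)=1$ and take
$$g(z)=\sqrt{\Lambda(t)/k}\;z+\sqrt{1-\Lambda(t)}\;g_*(z).$$
By (9), $N(g)=1$, $\theta(\delta g)=t$, and $|\mathbb EJ_g|^2=\Lambda(t)$. Equation (15) now matches the lower bound in (7). Part (b) covers $t\in[3,\theta_k]$. □

### C.5 Proof of Theorem 4.3

The lower bound is (2). Assume $\mathbb Ef=0$, and write $f=Az+r$ with $A=\mathbb EJ_f$. The left side of (12) for $U^+f$ is at least $N(U^+r)$. Hence
$$N(r)\le\|U\|^2N(U^+r)+N\big((I-UU^+)r\big)\le\varepsilon.$$
The expansion of $r$ starts at degree two, so $V(r)\le\varepsilon/2$.

Let $\sum_{j\ge0}K_jy_{-j}$ be the stationary Kalman filter for the linear sensor $A$. Applied to the actual observations, it has error
$$e-\sum_jK_jr(z_{-j}),\qquad e=z_0-\sum_jK_j(Az_{-j}+\eta_{-j}).$$
Here $\operatorname{Cov}(e)=P^\star(A^\top A)\succeq\sum_jK_jK_j^\top$. Each $r(z_{-j})$ is uncorrelated with $e$, because $\mathbb E[e\mid z_{-j}]$ is linear in $z_{-j}$. For any $v$, (10) with $n=2$ gives
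$$\begin{aligned}\mathbb E\Big(\sum_jv^\top K_jr(z_{-j})\Big)^2&\le V(r)\sum_{i,j}\rho_+^{2|i-j|}\,|K_i^\top v|\,|K_j^\top v|\\&\le\frac\varepsilon2\cdot\frac{1+\rho_+^2}{1-\rho_+^2}\sum_j|K_j^\top v|^2.\end{aligned}$$
Since $\|Q^{-1}\|=(1-\rho_+^2)^{-1}$, optimality of the conditional mean implies
$$\Sigma_f\preceq(1+\|Q^{-1}\|\varepsilon)\,P^\star(A^\top A).$$

Finally, $A^\top A=\bar F_f-\bar F_r\succeq\beta\bar F_f$, where $\beta=1-\varepsilon/\lambda_{\min}(\bar F_f)\in(0,1]$. The Riccati solution decreases with the Fisher matrix, so $P^\star(A^\top A)\preceq P^\star(\beta\bar F_f)$. Multiplying the observation-noise covariance by $1/\beta$ multiplies the error covariance of any fixed linear filter by at most $1/\beta$. Therefore $P^\star(\beta\bar F_f)\preceq\beta^{-1}P^\star(\bar F_f)$, and (8) follows. □
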